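\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\omh}{\widehat{\boldsymbol{\omega}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\begin{document}

\title{A Short Proof of Stability for Sparse Point Process Regression with Exponential Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the error bound of Sheikhattar, Fritz, Shamma and Babadi for $\ell_1$-regularized, exponentially weighted maximum likelihood estimation of a logistic point process driven by a lagged stimulus. We give a short proof whose only probabilistic tool is the Azuma--Hoeffding inequality. The proof rests on two observations. The sampling error of the Gram matrix can be charged directly to the $\ell_1$ penalty, and the assumed bounds on the spiking probability already bound the $\ell_1$-norm of the parameter vector. No restricted eigenvalue, cone or localization argument is needed. The resulting bound holds for every forgetting factor in $(0,1)$ and has a smaller compressibility term.
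\end{abstract}

\section{Introduction}

A model of a sensory neuron has to accommodate binary responses, tuning that changes over time, and receptive fields with few significant coefficients. Sheikhattar, Fritz, Shamma and Babadi \cite{SFSB} met these requirements by maximizing a point process log-likelihood with a forgetting factor and an $\ell_1$ penalty. Their main theorem states that the maximizers obey an error bound of the compressed sensing type, although successive covariate vectors are shifts of one another and hence strongly dependent.

The proof in \cite{SFSB}, which is the only one we know of, goes through Restricted Strong Convexity (RSC). The entries of the Gram matrix are controlled by the partitioning technique of Haupt et al.\ \cite{Haupt}. Gershgorin's theorem turns these estimates into bounds on sparse eigenvalues, and a lemma of Bickel et al.\ \cite{BRT} turns those into a restricted eigenvalue bound. This yields RSC, which is combined with a separate estimate of the gradient in the general theorem of Negahban et al.\ \cite{Negahban}. Related guarantees for models whose covariates are past spikes appear in \cite{KWB,Hall,Pandit}.

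More direct tools are available for logistic regression. Bach \cite{Bach} controls the variation of the curvature by a form of self-concordance. Huang and Zhang \cite{HZ}, whose method is the closest to ours, combine a similar property with the optimality conditions, and then localize the error within a cone. Bunea \cite{Bunea} bounds the curvature by assuming that the parameter has bounded $\ell_1$-norm. Loh and Wainwright \cite{LW} let the penalty absorb the $\ell_1$ tolerance term of an RSC condition, for estimators constrained to an $\ell_1$-ball. In each case, the fast rates require a restricted eigenvalue or similar condition that has to be verified separately.

In this paper, we show that the theorem of \cite{SFSB} needs no such step. For an error vector $\bh$, replacing the Gram matrix by its mean costs a multiple of $\|\bh\|_1^2$, while the logistic curvature supplies a factor of order $1/(1+\|\bh\|_1)$. The product is at most linear in $\|\bh\|_1$, so the penalty absorbs it together with the noise, however large $\bh$ may be. This leaves a single inequality, which bounds first $\|\bh\|_1$ and then $\|\bh\|_2$. The first of these bounds involves the $\ell_1$-norm of the true parameter, and we show that the hypotheses of \cite{SFSB} already control this norm.

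Section \ref{prelim} fixes the notation and the model. Section \ref{sec:main} defines the estimator, states the theorem and compares it with the original. Section \ref{sec:conclusion} concludes. The complete proof is in Appendix \ref{app:proof}. Appendix \ref{app:conv}, which the proof does not use, justifies two conventions in the statement.

\section{Preliminaries and Problem Definition}\label{prelim}

We follow the notation of \cite{SFSB}. Vectors are set in bold face and $[\cdot]'$ is the transpose. We write $\phi(y):=e^y/(1+e^y)$ for the logistic function and $\dot\phi=\phi(1-\phi)$ for its derivative.

Time is divided into $K$ windows of $W$ bins each, and $T:=KW$. In bin $t$ we observe a stimulus $s_t$ and a spike indicator $n_t\in\{0,1\}$. For $M\ge2$, the covariate vector and the fixed, unknown parameter vector are
\begin{align*}
\bx_t&:=[1,s_t,s_{t-1},\cdots,s_{t-M+2}]',\\
\om&:=[\mu,\theta_0,\theta_1,\cdots,\theta_{M-2}]'.
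\end{align*}
Let $H_t$ be the $\sigma$-field generated by the stimuli up to and including bin $t$ and the spikes before bin $t$. In the stationary logistic model, the spiking probability (written $\lambda_t\Delta$ in \cite{SFSB}) is
\begin{equation}\label{model}
p_t:=\mathbb{P}(n_t=1\,|\,H_t)=\phi(\bx_t'\om),\quad t=1,\cdots,T.
\end{equation}

For $0\le L\le M$, let $\om_L$ be obtained from $\om$ by keeping $L$ entries of largest magnitude and setting the others to zero. The compressibility of $\om$ is measured by $\sigma_L(\om):=\|\om-\om_L\|_1$. The problem is to \emph{bound the $\ell_2$ estimation error, with high probability, in terms of $L$, $\sigma_L(\om)$, $\log M$ and the forgetting factor.}

\section{Main Results}\label{sec:main}

We first recall the estimator, and then state the stability theorem.

\subsection{The Regularized Exponentially Weighted Estimator}

Given a forgetting factor $0<\beta<1$, bin $t$ receives the weight $w_t:=\beta^{K-\lceil t/W\rceil}$. The weighted log-likelihood at the end of window $K$ is
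\begin{equation*}
\mathcal{L}^\beta(\bv):=\sum_{t=1}^T w_t\left\{n_t\bx_t'\bv-\log\left(1+e^{\bx_t'\bv}\right)\right\},
\end{equation*}
and the estimator with regularization parameter $\gamma>0$ is any
\begin{equation}\label{est}
\omh\in\underset{\bv\in\mathbb{R}^M}{\operatorname{argmax}}\ \left\{\mathcal{L}^\beta(\bv)-\gamma\|\bv\|_1\right\}.
\end{equation}
A maximizer exists, since the objective is continuous and at most $-\gamma\|\bv\|_1$. It need not be unique.

\subsection{Stability of the Maximizers}

The assumptions are those used in \cite{SFSB}:

1) The stimuli $\{s_t\}_{t=-M+1}^T$ are independent, with mean zero, variance $\sigma^2>0$ and $|s_t|\le B$. Their distributions may differ.

2) There are constants $0<p_{\min}\le p_{\max}<1$ such that $p_{\min}\le p_t\le p_{\max}$ almost surely, for every $t$.

\medskip
\begin{thm}\label{thm:main}
\textit{Let the observations follow (\ref{model}) under assumptions 1 and 2, and fix $d>0$. There are constants $C$ and $C''$, given in (\ref{const}) and depending only on $d$, $p_{\min}$, $p_{\max}$, $\sigma^2$, $B$ and $W$, with the following property. Let
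\begin{equation*}
0<\beta<1,\quad K\ge\frac{\log2}{\log(1/\beta)},\quad \gamma=aC''\sqrt{\frac{\log M}{1-\beta}},
\end{equation*}
where $a\ge1$. Then, with probability at least $1-\frac{4}{M^d}$, every solution of (\ref{est}) satisfies
\begin{align}
\nonumber\|\omh-\om\|_2\le{}& aC\sqrt{(1-\beta)L\log M}\\
&+\sqrt{aC\sigma_L(\om)}\,\sqrt[4]{(1-\beta)\log M}\label{bound}
\end{align}
for all $0\le L\le M$ simultaneously.}
\end{thm}
\medskip

\begin{IEEEproof}
See Appendix \ref{app:proof}.
\end{IEEEproof}
\medskip

\textbf{Remarks.} We make four comments. First, the case $a=1$ contains Theorem 1 of \cite{SFSB}. That theorem additionally requires $\beta\ge1-\frac{C'}{L^2\log M}$, has an extra factor $\sqrt[4]{L}$ in the second term, and allows a failure probability of $5/M^d$. Our statement makes explicit two conventions of the original proof: the stimulus is centered, and the error constant grows in proportion when $\gamma$ is raised above its threshold. Appendix \ref{app:conv} shows that the bound of \cite{SFSB} is false without centering, and that it cannot hold uniformly over all large $\gamma$.

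Second, the restriction on $\beta$ disappears because the assumptions bound $\|\om\|_1$ (Lemma \ref{lem:l1}). Taking $a=1$ and $L=0$ in (\ref{bound}) therefore bounds the error by a multiple of $\sqrt[4]{(1-\beta)\log M}$, and outside the original range of $\beta$ the first term of (\ref{bound}) is at least of this order. In particular, we claim no new restricted isometry bound for Toeplitz matrices.

Third, the proof avoids two steps of \cite{SFSB} that need further justification. There, assumption 2 is applied at an intermediate point of a Taylor expansion, although it concerns only the true parameter. Also, RSC is asserted on a set which contains a neighborhood of the origin when $\sigma_L(\om)>0$, whereas for $T<M$ the log-likelihood is constant along some direction. We use assumption 2 only at $\om$, and we treat sparse and compressible vectors together.

Fourth, our constants depend on the same quantities as those of \cite{SFSB}, but their values differ. As a function of $q:=p_{\min}(1-p_{\max})$, our $C$ is of order $q^{-1}\log(1/q)$, where the constant printed in \cite{SFSB} is of order $q^{-1}$. For $L$-sparse $\om$ and $\beta$ in a range of the original form, the logarithm can be dropped, as noted after the proof.

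\section{Concluding Remarks}\label{sec:conclusion}

We derived the stability theorem of \cite{SFSB} from the optimality conditions, one concentration inequality and one scalar inequality for the logistic function. The overlap between covariate vectors needed no special treatment, because each centered entry of the Gram matrix is a sum of martingale differences. The exponential form of the weights was used only to evaluate their sum. The same argument thus applies to any deterministic weights in $[0,1]$, including sliding windows and the unweighted likelihood.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Several ingredients of the proof are standard. Pairing the optimality conditions with the error vector follows \cite{HZ}, and (\ref{scalar}) is a scalar form of the self-concordance bounds of \cite{Bach}. The entrywise comparison of Gram matrices is as in \cite[Sec.~10.1]{vdGB}, and adding a multiple of the $\ell_1$ error to both sides is a familiar Lasso device \cite{BRT}. The gradient is bounded by a martingale argument, as in \cite{SFSB}. The simplification comes from Lemma \ref{lem:l1}, which derives the bound assumed in \cite{Bunea}, and from (\ref{lower}), which gives an absorption like that of \cite{LW} without a constraint on the estimator.

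Let $b:=\max\{1,B\}$, $\nu:=\min\{1,\sigma\}$ and $q:=p_{\min}(1-p_{\max})$. The assumptions give
\begin{gather*}
\|\bx_t\|_\infty\le b,\qquad \dot\phi(\bx_t'\om)=p_t(1-p_t)\ge q,\\
\bS:=\mathbb{E}[\bx_t\bx_t']=\operatorname{diag}(1,\sigma^2,\cdots,\sigma^2)\succeq\nu^2\mathbf{I}.
\end{gather*}

\begin{lemma}\label{lem:l1}
\textit{We have $\|\om\|_1\le R:=(1+1/\sigma)\log(1/q)$.}
\end{lemma}

\begin{IEEEproof}
Almost surely,
\begin{equation*}
\Big|\mu+\sum_i\theta_is_{t-i}\Big|=|\log p_t-\log(1-p_t)|\le\log(1/q).
\end{equation*}
Taking the mean gives $|\mu|\le\log(1/q)$. A variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$, so the essential supremum and infimum of $\theta_is_{t-i}$ differ by at least $2\sigma|\theta_i|$. These differences add over independent summands. Hence $2\sigma\sum_i|\theta_i|\le2\log(1/q)$.
\end{IEEEproof}
\medskip

We will prove the theorem with
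\begin{equation}\label{const}
C'':=4b\sqrt{2(d+2)W},\qquad C:=\frac{4(1+4bR)\,C''}{q\nu^2W}.
\end{equation}
Put $N:=\sum_tw_t=W\frac{1-\beta^K}{1-\beta}$ and $\eta:=\sqrt{2(d+2)N\log M}$. Since $\beta^K\le1/2$,
\begin{equation}\label{N}
\frac{W}{2(1-\beta)}\le N\le\frac{W}{1-\beta},\quad\text{and so}\quad\gamma\ge4b\eta.
\end{equation}

\noindent\textit{\textbf{Concentration:}} We use the Azuma--Hoeffding inequality \cite{Hoeffding,Azuma} in the following form.

\begin{prop}\label{azuma}
\textit{If $Y_1,\cdots,Y_T$ are martingale differences with $|Y_t|\le c$, and $w_t$ are positive constants, then for $\eta>0$,
\begin{equation*}
\mathbb{P}\Big(\Big|\sum_tw_tY_t\Big|>c\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2\sum_tw_t^2}\Big).
\end{equation*}}
\end{prop}

Here $\sum_tw_t^2\le N$, so the right-hand side is at most $2/M^{d+2}$. Define
\begin{equation*}
\bg:=\sum_tw_t(n_t-p_t)\bx_t,\qquad\bG:=\sum_tw_t\bx_t\bx_t'.
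\end{equation*}
Each entry of $(n_t-p_t)\bx_t$ is bounded by $b$, is $H_{t+1}$-measurable, and has mean zero given $H_t$. Each nonzero entry of $\bx_t\bx_t'-\bS$ has one of the forms
\begin{equation*}
s_{t-i},\qquad s_{t-i}^2-\sigma^2,\qquad s_{t-i}s_{t-j}\quad(i<j).
\end{equation*}
It is bounded by $b^2$, is determined by the stimuli up to time $t-i$, and has mean zero given the stimuli before that time. Thus all of these at most $M+M^2\le2M^2$ sequences are martingale differences in $t$. By the union bound, with probability at least $1-4/M^d$,
\begin{equation}\label{event}
\|\bg\|_\infty\le b\eta,\qquad\max_{m,m'}\left|(\bG-N\bS)_{m,m'}\right|\le b^2\eta.
\end{equation}
The rest of the proof is deterministic and assumes (\ref{event}).
\medskip

\noindent\textit{\textbf{The Basic Inequality:}} The derivative of $\log\dot\phi$ is $1-2\phi\in[-1,1]$, so $\dot\phi(y+r)\ge\dot\phi(y)e^{-|r|}$. Integrating over $r$ between $0$ and $u$, and using $e^{|u|}\ge1+|u|$, we get for all real $y$ and $u$:
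\begin{align}
\nonumber u\,[\phi(y+u)-\phi(y)]&\ge\dot\phi(y)\,|u|\,(1-e^{-|u|})\\
&\ge\dot\phi(y)\,\frac{u^2}{1+|u|}.\label{scalar}
\end{align}

Let $\omh$ solve (\ref{est}) and put $\bh:=\omh-\om$. The optimality conditions read
\begin{equation}\label{kkt}
\sum_tw_t\big(n_t-\phi(\bx_t'\omh)\big)\bx_t=\gamma\bz,
\end{equation}
where $\|\bz\|_\infty\le1$ and $\bz'\omh=\|\omh\|_1$. Consequently,
\begin{align}
\nonumber D&:=\sum_tw_t(\bx_t'\bh)\big[\phi(\bx_t'\omh)-\phi(\bx_t'\om)\big]=\bh'(\bg-\gamma\bz)\\
&\le b\eta\|\bh\|_1+\gamma\big(\|\om\|_1-\|\omh\|_1\big).\label{upper}
\end{align}
For a lower bound, apply (\ref{scalar}) with $y=\bx_t'\om$ and $u=\bx_t'\bh$, noting that $|u|\le b\|\bh\|_1$. Together with (\ref{event}) and $q\le1$, this gives
\begin{align}
\nonumber D\ge\frac{q\,\bh'\bG\bh}{1+b\|\bh\|_1}&\ge q\,\frac{\nu^2N\|\bh\|_2^2-b^2\eta\|\bh\|_1^2}{1+b\|\bh\|_1}\\
&\ge\frac{q\nu^2N\|\bh\|_2^2}{1+b\|\bh\|_1}-b\eta\|\bh\|_1.\label{lower}
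\end{align}
Combine (\ref{upper}) and (\ref{lower}), use $2b\eta\le\gamma/2$, and add $\frac\gamma2\|\bh\|_1$ to both sides:
\begin{align}
\nonumber\frac{q\nu^2N\|\bh\|_2^2}{1+b\|\bh\|_1}+\frac\gamma2\|\bh\|_1&\le\gamma\big(\|\bh\|_1+\|\om\|_1-\|\om+\bh\|_1\big)\\
&\le2\gamma\sum_{m=1}^M\min\{|h_m|,|\omega_m|\}.\label{basic}
\end{align}
The last step uses $|\omega_m+h_m|\ge\big||\omega_m|-|h_m|\big|$.
\medskip

\noindent\textit{\textbf{The Error Bound:}} We use (\ref{basic}) twice. The sum on its right is at most $\|\om\|_1\le R$, so the second term on its left gives $\|\bh\|_1\le4R$. The same sum is at most $\sqrt L\|\bh\|_2+\sigma_L(\om)$, as is seen by choosing $|h_m|$ on the $L$ largest coordinates of $\om$ and $|\omega_m|$ elsewhere. The first term on the left therefore gives
\begin{equation*}
\|\bh\|_2^2\le\rho\big(\sqrt L\|\bh\|_2+\sigma_L(\om)\big),\qquad\rho:=\frac{2\gamma(1+4bR)}{q\nu^2N}.
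\end{equation*}
Solving this quadratic inequality yields $\|\bh\|_2\le\rho\sqrt L+\sqrt{\rho\,\sigma_L(\om)}$. By (\ref{const}) and (\ref{N}), $\rho\le aC\sqrt{(1-\beta)\log M}$, which proves (\ref{bound}). \hfill$\blacksquare$
\medskip

\noindent\textbf{Remark.} If $\om$ is $L$-sparse, then (\ref{basic}) also gives $\|\bh\|_1\le4\sqrt L\|\bh\|_2$, and hence
\begin{equation*}
\|\bh\|_2\le\rho_0\sqrt L\big(1+4b\sqrt L\|\bh\|_2\big),\qquad\rho_0:=\frac{2\gamma}{q\nu^2N}.
\end{equation*}
Take $a=1$, $C_0:=4C''/(q\nu^2W)$ and $C':=(8bC_0)^{-2}$. For $\beta\ge1-\frac{C'}{L^2\log M}$ we have $4b\rho_0L\le1/2$, so that $\|\bh\|_2\le2C_0\sqrt{(1-\beta)L\log M}$. This bound does not involve $R$ or Lemma \ref{lem:l1}.

\section{Necessity of the Two Conventions}\label{app:conv}

We keep the notation of Appendix \ref{app:proof}. Every entry on the left of (\ref{kkt}) is at most $bN$ in magnitude, so $\gamma>bN$ forces $\omh=\mathbf{0}$. For a fixed $\om\ne\mathbf{0}$, a bound that vanishes as $\beta\to1$ therefore cannot hold uniformly over all $\gamma$ above the threshold.

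Centering is not listed among the assumptions of \cite{SFSB}, but it is used there to identify the mean of the normalized Gram matrix as the identity. To see that it is needed, let $W=1$ and $\om=[1,0,\cdots,0]'$, and let the $s_t$ be independent and uniform on $\{1,3\}$. All other hypotheses hold, with $\sigma=1$, $B=3$, $p_t=\phi(1)$, $L=1$ and $\sigma_L(\om)=0$.

\begin{prop}
\textit{In this example, fix any $C,C''>0$. Let $M$ be sufficiently large, and then let $\beta$ be sufficiently close to $1$. For any $K\ge\frac{\log2}{\log(1/\beta)}$ and $\gamma\ge C''\sqrt{\frac{\log M}{1-\beta}}$, the probability that some solution of (\ref{est}) satisfies $\|\bh\|_2\le C\sqrt{(1-\beta)\log M}$ is less than $1/2$.}
\end{prop}

\begin{IEEEproof}
Let $J:=M-1$, $\bc:=[2J,-1,\cdots,-1]'$ and $\xi_t:=\bc'\bx_t=\sum_{i=0}^{J-1}(2-s_{t-i})$. Then $\mathbb{E}[\xi_t^2]=J$ and $\mathbb{E}[\xi_t\bx_t]=[0,-1,\cdots,-1]'$. Fix $M$ and let $\beta\to1$, so that $N\to\infty$. The implied constants below may depend on $M$ and $C$.

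The martingale sum $\bc'\bg$ has second moment at most $JN/4$. The entries of $\sum_tw_t\xi_t\bx_t$ have variance $\mathcal{O}(N)$, since the summands are bounded and are independent at lags of $J$ or more. By Chebyshev's inequality, with probability at least $3/4-o(1)$,
\begin{equation*}
|\bc'\bg|\le\sqrt{JN},\qquad\Big\|\sum_tw_t\xi_t\bx_t\Big\|_2\le2N\sqrt J.
\end{equation*}
Suppose that on this event some solution obeys the stated error bound. As $N\le1/(1-\beta)$, we have $\|\bh\|_2\le C\sqrt{(\log M)/N}$ and $\gamma\ge C''\sqrt{N\log M}$. For large $N$ it follows that $\widehat\omega_1>0$, so $z_1=1$ and $\bc'\bz\ge J$. Multiply (\ref{kkt}) by $\bc'$ and expand $\phi$ around $1$. Since $\dot\phi\le1/4$,
\begin{align*}
J\gamma&\le\bc'\bg-\dot\phi(1)\,\bh'\sum_tw_t\xi_t\bx_t+\mathcal{O}(N\|\bh\|_2^2)\\
&\le\sqrt{JN}+\tfrac C2\sqrt{JN\log M}+\mathcal{O}(1).
\end{align*}
Dividing by $\sqrt{JN}$ gives
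\begin{equation*}
C''\sqrt{(M-1)\log M}\le1+\tfrac C2\sqrt{\log M}+o(1),
\end{equation*}
which is false if $M$ was chosen large enough.
\end{IEEEproof}

\end{document}
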